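\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\usepackage{mathpazo}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\begin{document}

\title{A Welch bound for sparse recovery in sup-norm\\ under arbitrary designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Randomized pick-freeze recovers $s$ nonzero Sobol indices among $p$ from $n$
noisy linear measurements, by thresholding the Lasso. We ask whether a
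well-chosen design can keep the sup-norm error at the noise level when
$n\ll s^2$. We prove that none can. For every design with $p\geq2n$, every
estimator loses a factor of order $s/\sqrt n$ on the usual noise event, and the
bias of the Lasso carries the same factor even without noise. In the polynomial
range of dimensions, this factor is attained by the Lasso with a $\pm1$ design.
\end{abstract}

\section{Introduction}

\subsection{Context: pick-freeze designs and sup-norm bounds}

The Sobol index of an input is the share of the variance of a model output that
this input explains. In an additive model, a pick-freeze experiment that freezes
several inputs at once estimates the sum of their indices. De Castro and Janon
\cite{dCJ} used this fact to turn the search for a few influential inputs into a
sparse regression problem. The $n$ frozen sets form the rows of a design matrix
$\Phi$, the Monte Carlo errors form the noise $\epsilon$, and the inputs are
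selected by thresholding the Lasso.

What this method can detect is governed by the sup-norm error of the Lasso. In
\cite{dCJ}, following Lounici \cite{Lounici}, that error is bounded on the event
$\norm{\Phi^\top\epsilon}_\infty/n\leq r_0$, with a regularization parameter $r$
of order $r_0$. If the correlations between columns are below a small multiple
of $1/s$, the error is $\mathcal O(r_0)$. When $p\geq2n$, Welch's inequality
\cite{Welch} allows such correlations only for $n\gtrsim s^2$. De Castro and
Janon trace this square-root bottleneck to the use of coherence in the proofs.
They reach $n\asymp s\log p$ by another argument, and their error bound then
becomes $\mathcal O(r_0\sqrt s)$.

In most regression problems the design is given. Here the experimenter chooses
it, and may use any algebraic or combinatorial construction. This suggests the
question of the present article: \emph{is there a design with $n\ll s^2$ rows for
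which the error stays $\mathcal O(r_0)$, and if not, what is the smallest
possible loss?} Welch's inequality does not answer it, since small coherence is
only a sufficient condition.

\subsection{Exact sparsity and the square-root bottleneck}

The closest result is due to Chen, Li, Tian and Zhu \cite{CLTZ}. For a Gaussian
design with $n=o(s^2)$ rows, they show that no estimator has error
$\mathcal O(r_0)$ uniformly over sparse signals and over the event above. They
also show that $n\asymp s^2\log(p/s)$ is enough, and they conjecture that the
logarithm is needed. Their lower bound concerns this random design and leaves
open what a better one could do.

For arbitrary designs, a quadratic barrier is known when the guarantee must also
cover \emph{approximately} sparse signals, with an error proportional to $1/s$
times the $\ell_1$-norm of the tail; see Juditsky and Nemirovski \cite{JN} and
Nelson, Nguy\~{\^e}n and Woodruff \cite{NNW}. In that setting, dense vectors of
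$\ker\Phi$ are legitimate signals that cannot be seen. Under exact sparsity this
argument is unavailable, because the kernel of a good design contains no sparse
vector. Upper bounds for general designs are usually expressed through
invertibility factors on a cone \cite{YZ,GT}, and Bellec \cite{Bellec} bounds
the bias of the Lasso from below in prediction loss. The words ``square-root
bottleneck'' are also used for the problem of constructing restricted isometries
explicitly \cite{BDFKK,KM}. The obstruction studied here applies to those
matrices as to all others.

We give two ways of passing from dense vectors to exactly sparse signals. Both
write a dense vector as an \emph{average}: of sparse vectors that are nearly
invisible in the first case, and of Lasso errors in the second. They require only
the usual normalization of the columns. The outcome is that the smallest possible
loss is of order $1+s/\sqrt n$. We know of no earlier lower bound of this kind
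for exactly sparse signals and arbitrary designs.

\subsection{Organization of the paper}

Section \ref{sec:all} proves the lower bound for all estimators
(Theorem \ref{t:all}). It also shows that, on each design with the distortion
property used in \cite{dCJ}, the optimal error is given up to constants by a
linear program and is achieved by the Lasso. Section \ref{sec:bias} shows that
the Lasso suffers the same loss when the noise is not adversarial
(Theorem \ref{t:bias}). Section \ref{sec:reach} constructs optimal $\pm1$ designs
(Theorem \ref{t:bch}) and compares them with designs with independent entries.
The proofs for Sections \ref{sec:all}, \ref{sec:bias} and \ref{sec:reach} are in
Appendices \ref{app:all}, \ref{app:bias} and \ref{app:reach} respectively.

\section{A lower bound for every design}
\label{sec:all}

\subsection{Notation and model}

A \emph{design} is a matrix $\Phi\in\R^{n\times p}$ whose columns have Euclidean
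norm at most $\sqrt n$. This includes the $0/1$ and $\pm1$ matrices that encode
pick-freeze experiments. We set:
\[
V=\Phi/\sqrt n=(v_1,\ldots,v_p),\qquad \Psi=V^\top V ,
\]
so that $\norm{v_i}_2\leq1$. The canonical basis of $\R^p$ is $(e_i)$, and
$\norm z_0$ is the number of nonzero entries of $z$. For an integer $s\geq1$, the
vector $z$ is $s$-sparse if $\norm z_0\leq s$. We observe:
\[
E=\Phi S+\epsilon ,
\]
where $S$ is $s$-sparse. The Lasso with parameter $r>0$ is any:
\begin{equation}\label{e:lasso}
\widehat S\in\argmin_{U\in\R^p}\Big(\frac1n\norm{E-\Phi U}_2^2+2r\norm U_1\Big).
\end{equation}
The noise event of level $r_0$ is:
\begin{equation}\label{e:event}
\frac1n\norm{\Phi^\top\epsilon}_\infty\leq r_0 .
\end{equation}
Sobol indices are nonnegative, so we measure the quality of a design by:
\[
\mathcal R_s(\Phi)=\inf_{\widetilde S}\ \sup\Big\{
\frac{\norm{\widetilde S(\Phi S+\epsilon)-S}_\infty}{r_0}\ :\
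S\geq0,\ \norm S_0\leq s,\ \epsilon\text{ satisfies }\eqref{e:event}\Big\}.
\]
The infimum is over all maps $\widetilde S:\R^n\to\R^p$, which may depend on
$\Phi$, $s$ and $r_0>0$. By homogeneity, the value does not depend on $r_0$.

We compare $\mathcal R_s$ with two quantities that involve no sparsity
constraint:
\[
\Gamma_s(\Phi)=\max\big\{\norm z_\infty:\norm{\Psi z}_\infty\leq1,\ \norm z_1\leq s\big\},
\]
\[
\omega(\Phi)=\max\big\{\norm z_\infty:\Phi z=0,\ \norm z_1\leq 1\big\}.
\]
Each is computed by $p$ linear programs. The next lemma collects standard facts.
Its first point is the classical estimate for the widths of the octahedron
\cite[Chapter VI]{Pinkus}.

\begin{lem}\label{l:basic}
For every design:
\begin{enumerate}
\item if $p>n$ and $\mu=\sqrt{(p-n)/(n(p-1))}$ is the Welch bound, then
$\omega\geq\mu/(1+\mu)$; in particular $\omega\geq1/(3\sqrt n)$ if $p\geq2n$;
\item $\max(1,s\omega)\leq\Gamma_s\leq s$;
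\item $\Gamma_s=\max_j\min_{y\in\R^p}\big(\norm y_1+s\norm{\Psi y-e_j}_\infty\big)$.
\end{enumerate}
\end{lem}
\begin{proof}
See Appendix \ref{app:basic}.
\end{proof}

\subsection{Unbiased sparse rounding}

The following lemma replaces a vector of small $\ell_1$-norm by a sparse random
vector with the same mean.

\begin{lem}[Unbiased sparse rounding]\label{l:round}
Let $\Phi$ be a design, $m\geq1$ an integer and $z\in\R^p$ with
$\norm z_1\leq m$. There is a random vector $Z$, taking finitely many values,
such that $\E Z=z$ and, surely:
\[
\norm Z_0\leq9m,\qquad\norm{\Psi(Z-z)}_\infty\leq4 .
\]
\end{lem}
\begin{proof}
See Appendix \ref{app:round}.
\end{proof}

\begin{rem}
The constants do not depend on $n$ or $p$. For $\Psi=\mathrm{Id}$, the lemma is,
up to constants, the sparse representation of a polytope of Cai and Zhang
\cite{CZ}. Our proof combines the digit-by-digit rounding of discrepancy theory
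\cite{LSV} with matching pursuit \cite{MZ}. Each rounding step and its correction
are multiplied by the same random sign, which preserves the mean.
\end{rem}

\begin{thm}[Lower bound for all estimators]\label{t:all}
Let $\Phi$ be any design, $s\geq1$ and $r_0>0$. Let:
\[
t=\frac2{85}\,\Gamma_s(\Phi)\,r_0 .
\]
Then there are nonnegative $s$-sparse vectors $S,S'$ and noises
$\epsilon,\epsilon'$ satisfying \eqref{e:event} such that:
\begin{enumerate}
\item $\Phi S+\epsilon=\Phi S'+\epsilon'$;
\item $S$ and $S'$ have different supports;
\item all their nonzero entries are at least $t$.
\end{enumerate}
In particular $\mathcal R_s(\Phi)\geq\Gamma_s(\Phi)/85$, and if $p\geq2n$:
\begin{equation}\label{e:welch}
\mathcal R_s(\Phi)\geq\frac{s}{255\sqrt n}.
\end{equation}
\end{thm}
\begin{proof}
See Appendix \ref{app:tall}.
\end{proof}

\begin{rem}
Suppose that $p\geq2n$ and that, on the event \eqref{e:event}, some procedure
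recovers the support whenever the nonzero indices are at least $Kr_0$. Then
$n\geq(2s/(255K))^2$, whatever the design and whatever the running time.
\end{rem}

\begin{rem}
The vectors $S$ and $S'$ are proportional to $r_0$, so their sums are below one
when $r_0$ is small. They are then the Sobol indices of additive models with one
further input, which is never frozen. The theorem concerns guarantees that use
the noise only through \eqref{e:event}. It does not exclude gains from finer
information on the Monte Carlo errors, or from the raw model outputs.
\end{rem}

\subsection{Optimality of Thresholded-Lasso}

A design has the Universal Distortion Property (UDP) of \cite{dC,dCJ}, with
parameters $\rho>0$ and $0<\kappa<1/2$, if:
\begin{equation}\label{e:udp}
\norm{\gamma_T}_1\leq\rho\sqrt s\,\norm{\Phi\gamma}_2+\kappa\norm\gamma_1
\qquad\text{for all }\gamma\in\R^p,\ \abs T\leq s .
\end{equation}

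\begin{prop}\label{p:upper}
Suppose that \eqref{e:event} holds, and let $\widehat S$ be any solution of
\eqref{e:lasso}.
\begin{enumerate}
\item If \eqref{e:udp} holds, $\norm S_0\leq s$ and $r>r_0/(1-2\kappa)$, then:
\[
\norm{\widehat S-S}_\infty\leq
\max\Big(r+r_0,\ \frac{2n\rho^2r}{1-r_0/r-2\kappa}\Big)\,\Gamma_s .
\]
\item For any design, if $\norm S_0<s/(4\Gamma_s)$ and $r=2r_0$, then
$\norm{\widehat S-S}_\infty\leq3r_0\Gamma_s$.
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

Taking $r=2r_0/(1-2\kappa)$ and using Theorem \ref{t:all}, we obtain the optimal
error design by design.

\begin{cor}[Minimax error of a given design]\label{c:instance}
Under \eqref{e:udp}:
\[
\frac{\Gamma_s(\Phi)}{85}\ \leq\ \mathcal R_s(\Phi)\ \leq\
\frac{\max(3,8n\rho^2)}{(1-2\kappa)^2}\,\Gamma_s(\Phi),
\]
and the upper bound is achieved by the Lasso.
\end{cor}

\begin{rem}
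If $\Psi$ has diagonal entries at least $\theta_2$ and off-diagonal entries at
most $\theta_1$ in absolute value, the choice $y=e_j/\Psi_{jj}$ in
Lemma \ref{l:basic} gives $\Gamma_s\leq(1+s\theta_1)/\theta_2$. This is the form
of the bound in \cite[Lemma 3]{dCJ}. Thus that bound becomes sharp once $y$ is
optimized. Programs of the same type are used to approximate the inverse of a
Gram matrix in \cite{CLL,JN}.
\end{rem}

\begin{rem}
Without UDP, the second point of Proposition \ref{p:upper} still applies. If any
estimator guarantees the error $Kr_0$ at sparsity $s$, then the Lasso guarantees
$255Kr_0$ at every sparsity below $s/(340K)$.
\end{rem}

\section{The bias of the Lasso}
\label{sec:bias}

The noise in Theorem \ref{t:all} is chosen together with the signal. For the
Lasso this is unnecessary, because its own shrinkage creates the same loss. In
this section the signals have arbitrary signs, and the noise is fixed in advance
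or is random and independent of the signal.

\begin{thm}[Bias of the Lasso]\label{t:bias}
Let $\Phi$ be any design, and let $\widehat S$ be a measurable choice of a
solution of \eqref{e:lasso}. Let $B\geq2r$, and consider the finite set of
$s$-sparse vectors:
\[
\mathcal S=\{S\in B\,\mathbb Z^p:\norm S_1\leq Bs\}.
\]
Suppose that:
\begin{enumerate}
\item $\epsilon$ is square integrable, with a law that does not depend on $S$;
\item $\norm{\Phi^\top\E\epsilon}_\infty/n\leq r_0$, where $0\leq r_0<r$;
\item $\E\ip{\epsilon-\E\epsilon}{\Phi\widehat S}/n\leq\Omega$ for all
$S\in\mathcal S$, where $\Omega\geq0$.
\end{enumerate}
Then:
\[
\max_{S\in\mathcal S}\norm{\E\widehat S-S}_\infty\geq
\max\Big(\omega\,\frac{s(r-r_0)^2-\Omega}{r},\ \
\Gamma_s\,\frac{s(r-r_0)^2-4\Omega}{8rs}\Big).
\]
\end{thm}
\begin{proof}
See Appendix \ref{app:tbias}.
\end{proof}

\begin{rem}
The proof draws the signal from $s$ independent signed coordinates. Their law is
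tuned by Brouwer's theorem so that the mean error of the Lasso equals a
prescribed dense vector. The key estimate is that the first-order Sobol indices
of the prediction error, seen as a function of these $s$ draws, sum to at most
one.
\end{rem}

\begin{cor}[Noiseless data]\label{c:noiseless}
Let $p>n$ and $\epsilon=0$, and let $\mu$ be the Welch bound. Let:
\[
t=\frac{\mu}{1+\mu}\,s\,r .
\]
For every design, some $s$-sparse $S$ satisfies
$\norm{\widehat S-S}_\infty\geq t$. Moreover, there is an $(s+1)$-sparse signal,
with all nonzero entries at least $t$ in absolute value, for which a solution of
\eqref{e:lasso} sets one of these entries to zero.
\end{cor}
\begin{proof}
Apply Theorem \ref{t:bias} with $r_0=\Omega=0$ and $B=\max(2r,t)$, together with
Lemma \ref{l:basic}. We get $S\in\mathcal S$ and $j$ with
$\abs{S_j-\widehat S_j}\geq t$. Now subtract $\widehat S_je_j$ from both $S$ and
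$\widehat S$. The residual does not change, so the optimality conditions of
\eqref{e:lasso} still hold.
\end{proof}

No threshold can restore a coefficient that has been set to zero. The next
corollary treats Gaussian noise with the usual tuning.

\begin{cor}[Gaussian noise]\label{c:gauss}
Let $p\geq2n$, and let $\epsilon$ be centered Gaussian with an invertible
covariance matrix of largest eigenvalue $\sigma^2$. Let
$r=A\sigma\sqrt{\ln p/n}$ with $A>0$. For every design, there is an $s$-sparse
$S$ such that at least one of the following holds:
\[
\norm{\E\widehat S-S}_\infty\geq\frac{s}{6\sqrt n}\,r,
\qquad\text{or}\qquad
\E\norm{\widehat S}_0>\frac{A^2}2\,s\ln p .
\]
\end{cor}
\begin{proof}
See Appendix \ref{app:gauss}.
\end{proof}

\begin{rem}
Suppose that the Lasso selects $\mathcal O(s)$ variables on average. Then the
rate $\sigma\sqrt{\ln p/n}$ of \cite{Lounici} cannot hold for all $s$-sparse
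signals on any design with $n=o(s^2)$ and $p\geq2n$. The signal here may depend
on the design, as it does when one design has to serve for all models. If a
Gaussian design is drawn after the signal and the noise are fixed, then
$n\asymp s\log p$ rows suffice for a suitable estimator \cite{CLTZ}.
\end{rem}

\section{Reaching the Welch bound}
\label{sec:reach}

\subsection{BCH designs}

To match \eqref{e:welch}, we need a design with coherence $\mathcal O(1/\sqrt n)$
that satisfies UDP for $s$ far above $\sqrt n$. Random words of a dual BCH code
have both properties. Let $n$ be a power of two, and let
$\Tr:\mathbb F_n\to\mathbb F_2$ be the trace.

\bigskip\hrule
\subsubsection*{Randomized pick-freeze with a BCH design of parameter $d$}
\begin{enumerate}
\item Draw independent uniform elements $c_{i,l}\in\mathbb F_n$, for
$1\leq i\leq p$ and $1\leq l\leq d$.
\item For $x\in\mathbb F_n$, set
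$\Phi_{x,i}=(-1)^{\Tr(c_{i,1}x+c_{i,2}x^3+\cdots+c_{i,d}x^{2d-1})}$.
\item Let $F_x=\{i:\Phi_{x,i}=1\}$. As in \cite{dCJ}, let $E_x$ be the
pick-freeze estimate for $F_x$ minus the one for its complement.
\item Solve \eqref{e:lasso} and threshold the solution at the level given below.
\end{enumerate}
\hrule\bigskip

\begin{thm}[$\ell^\infty$ error with BCH designs]\label{t:bch}
Fix $a\geq1$ and $0<\eta<1$, and let $d=\lceil44a/\eta\rceil$. Suppose that:
\begin{enumerate}
\item $n$ is a power of two, larger than a constant depending on $a$ and $\eta$;
\item $n\leq p\leq n^a$ and $s\leq n^{1-\eta}$.
\end{enumerate}
Then, with probability at least $1-1/p$, the design has the following property.
For all $s$-sparse $S$, all $\epsilon$ satisfying \eqref{e:event} and all
$r\geq2r_0$, any solution of \eqref{e:lasso} satisfies:
\[
\norm{\widehat S-S}_\infty\leq\Big(\frac32+\frac{32\,d\,s}{\sqrt n}\Big)r .
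\]
\end{thm}
\begin{proof}
See Appendix \ref{app:bch}.
\end{proof}

\begin{cor}[The best design]\label{c:best}
Fix $a>1$ and $0<\eta<1$. For $n$ large, $2n\leq p\leq n^a$ and
$s\leq n^{1-\eta}$:
\[
\inf_\Phi\mathcal R_s(\Phi)\asymp1+\frac s{\sqrt n},
\]
with constants depending only on $a$ and $\eta$.
\end{cor}
\begin{proof}
The lower bound follows from Theorem \ref{t:all} and Lemma \ref{l:basic}. For the
upper bound, let $n'\in(n/2,n]$ be a power of two and apply Theorem \ref{t:bch}
with $(n',2a,\eta/2)$. Add $n-n'$ zero rows and multiply by $\sqrt{n/n'}$, which
leaves $\Psi$ and the guarantee unchanged.
\end{proof}

\subsection{Rademacher and Gaussian designs}

Independent entries cost a logarithmic factor, as a direct construction shows.

\begin{prop}\label{p:iid}
There are universal constants $c,C>0$ with the following property. Let $s\geq2$,
$p\geq Cs$ and $n\geq Cs\ln p$, and let $\Phi$ have independent Rademacher or
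standard Gaussian entries. With probability at least $1-e^{-s/4}-1/p$, points
1--3 of Theorem \ref{t:all} hold with:
\[
t=c\,r_0\,s\sqrt{\ln(p/s)/n}.
\]
\end{prop}
\begin{proof}
See Appendix \ref{app:iid}.
\end{proof}

\begin{rem}
For $n\asymp s\ln p$ and $p\geq s^2$, we get $t\asymp r_0\sqrt s$. Hence the
factor $\sqrt s$ in \cite[Theorem 3]{dCJ} cannot be improved on the event
\eqref{e:event}. For Gaussian designs in the range of the proposition, an error
$\mathcal O(r_0)$ requires $n\gtrsim s^2\ln(p/s)$, as conjectured in \cite{CLTZ}.
BCH designs avoid this logarithm, although their constants make the gain
asymptotic only.
\end{rem}

\section{Conclusions}

The square-root bottleneck is a real limit for sup-norm guarantees on the usual
noise event. Below $s^2$ measurements, every design and every estimator lose a
factor $s/\sqrt n$, and Thresholded-Lasso with a BCH design loses no more in the
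polynomial range. For the Lasso, the same factor already appears in the bias.
Two questions remain open: the exact order when $p$ is superpolynomial in $n$,
and whether the second alternative of Corollary \ref{c:gauss} can be removed.

\appendix

\section{Proofs for arbitrary estimators}
\label{app:all}

\subsection{Proof of Lemma \ref{l:basic}}
\label{app:basic}

Let $P$ be the orthogonal projection onto $\ker\Phi$. Its trace is at least
$p-n$, so $\alpha=P_{jj}\geq(p-n)/p$ for some $j$. The vector $z=Pe_j$ satisfies
$z_j=\alpha$ and $\sum_{i\neq j}z_i^2=\alpha-\alpha^2$. By the Cauchy--Schwarz
inequality:
\[
\frac{\norm z_1}{z_j}\leq1+\sqrt{(p-1)\frac{1-\alpha}\alpha}\leq1+\frac1\mu .
\]
If $p\geq2n$, the right-hand side is at most $1+\sqrt{2n}\leq3\sqrt n$.

For the second point, test $z=e_1$ and the vectors of $\ker\Phi$, and note that
$\norm z_\infty\leq\norm z_1$. The third point is the duality theorem of linear
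programming, applied to the maximization of $z_j$. \qed

\subsection{Proof of Lemma \ref{l:round}}
\label{app:round}

\subsubsection*{Step 1: Reduction to a dyadic vector}
Changing the signs of some columns, we may assume that $z\geq0$. Add a column
$v_0=0$ and set $z_0=m-\norm z_1$, so that the entries of $z$ sum to $m$. This
coordinate is deleted at the end.

Choose $L\geq1$ with $(p+1)2^{-L}\leq1/10$. With $\vartheta$ uniform on $[0,1)$,
set:
\[
x^{(L)}_i=2^{-L}\Big(\big\lfloor2^L(z_0+\cdots+z_i)+\vartheta\big\rfloor
-\big\lfloor2^L(z_0+\cdots+z_{i-1})+\vartheta\big\rfloor\Big).
\]
These entries are nonnegative multiples of $2^{-L}$ with sum $m$. Moreover
$\E x^{(L)}=z$ and $\abs{x^{(L)}_i-z_i}\leq2^{-L}$. Since $\abs{\Psi_{ij}}\leq1$,
we have $\norm{\Psi(x^{(L)}-z)}_\infty\leq1/10$.

\subsubsection*{Step 2: Removing one digit}
Let $1\leq k\leq L$, and suppose that the entries of $x^{(k)}$ are nonnegative
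multiples of $2^{-k}$ with sum $m$. The number of indices $i$ such that
$2^kx_i^{(k)}$ is odd is even, and is at most $2^km$. Group these indices into
pairs $(i,i')$. Averaging over all choices of signs shows that one of the
vectors:
\[
d_k=2^{-k}\sum_{\text{pairs}}\pm(e_i-e_{i'})
\]
satisfies:
\[
\norm{Vd_k}_2^2\leq4^{-k}\sum_{\text{pairs}}\norm{v_i-v_{i'}}_2^2\leq2^{1-k}m .
\]
Fix such a $d_k$ as a function of $x^{(k)}$. Draw a uniform sign $\sigma_k$,
independent of all previous draws, and set $x^{(k-1)}=x^{(k)}+\sigma_kd_k$. The
entries of $x^{(k-1)}$ are nonnegative multiples of $2^{-(k-1)}$ with sum $m$.
At the end, $x^{(0)}$ has integer entries, so $\norm{x^{(0)}}_0\leq m$.

\subsubsection*{Step 3: Sparse correction}
Start from $w=Vd_k$. As long as some $i$ satisfies $\abs{\ip w{v_i}}>2^{-k/3}$,
take the first one and replace $w$ by $w-\ip w{v_i}v_i$. This lowers
$\norm w_2^2$ by:
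\[
\ip w{v_i}^2\,(2-\norm{v_i}_2^2)>2^{-2k/3}.
\]
The process therefore stops after at most $2m\,2^{-k/3}$ steps. It yields a
vector $c_k$, which is a function of $x^{(k)}$, such that:
\[
\norm{c_k}_0\leq2m\,2^{-k/3},\qquad\norm{\Psi(d_k-c_k)}_\infty\leq2^{-k/3}.
\]

\subsubsection*{Step 4: Summation}
Define:
\[
Z=x^{(0)}-\sum_{k=1}^L\sigma_kc_k=x^{(L)}+\sum_{k=1}^L\sigma_k(d_k-c_k).
\]
We have $\sum_{k\geq1}2^{-k/3}<3.9$. The first expression gives
$\norm Z_0\leq m+7.8m\leq9m$. The second gives
$\norm{\Psi(Z-z)}_\infty\leq0.1+3.9=4$. It also gives $\E Z=z$, because
$\sigma_k$ is independent of $(d_k,c_k)$. \qed

\subsection{Proof of Theorem \ref{t:all}}
\label{app:tall}

\subsubsection*{Step 1: A sparse vector with one large entry}
We claim that some $s$-sparse vector $Z$ satisfies:
\[
\norm{\Psi Z}_\infty\leq5,\qquad\norm Z_\infty\geq\Gamma_s/17 .
\]
If $s\leq8$, take $Z=e_1$ and use $\Gamma_s\leq s$. Otherwise let
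$m=\lfloor s/9\rfloor\geq s/17$, and let $z^\star$ attain $\Gamma_s$. Apply
Lemma \ref{l:round} to $z=(m/s)z^\star$. Every value of $Z$ is $s$-sparse and
satisfies $\norm{\Psi Z}_\infty\leq5$. By convexity, one of them satisfies
$\norm Z_\infty\geq\norm{\E Z}_\infty\geq\Gamma_s/17$.

\subsubsection*{Step 2: Two indistinguishable signals}
Changing the sign of $Z$ if needed, let $Z_j=\norm Z_\infty$. Let $S$ equal
$4r_0Z_j/5$ on the support of $Z$ with $j$ removed, and $0$ elsewhere. Set:
\[
S'=S+\frac{2r_0}5Z,\qquad\epsilon=-\epsilon'=\frac{r_0}5\Phi Z .
\]
Both noises satisfy \eqref{e:event}, and $\Phi S+\epsilon=\Phi S'+\epsilon'$.
Both signals are nonnegative and $s$-sparse, with nonzero entries at least
$2r_0Z_j/5\geq t$. Finally $S_j=0$ and $S_j'\geq t$, so every estimator makes an
error at least $t/2$ on one of them. Inequality \eqref{e:welch} follows from
Lemma \ref{l:basic}. \qed

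\subsection{Proof of Proposition \ref{p:upper}}
\label{app:upper}

Let $\Delta=S-\widehat S$, and let $T$ be the support of $S$. The optimality
conditions give $\norm{\Psi\Delta}_\infty\leq r+r_0$. By the definition of
$\Gamma_s$ and homogeneity:
\begin{equation}\label{e:gauge}
\norm\Delta_\infty\leq\Gamma_s\max\big(r+r_0,\ \norm\Delta_1/s\big).
\end{equation}
Comparing the values of the criterion \eqref{e:lasso} at $\widehat S$ and at $S$
gives the usual inequality:
\begin{equation}\label{e:basicineq}
\tfrac12\norm{V\Delta}_2^2+(r-r_0)\norm\Delta_1\leq2r\norm{\Delta_T}_1 .
\end{equation}
As in \cite[Lemma 2]{dCJ}, insert \eqref{e:udp} and maximize over
$\norm{V\Delta}_2$ to get:
\begin{equation}\label{e:l1}
\norm\Delta_1\leq\frac{2n\rho^2rs}{1-r_0/r-2\kappa}.
\end{equation}
Together with \eqref{e:gauge}, this proves the first point.

For the second point, assume $\Delta\neq0$. Inequality \eqref{e:basicineq} gives
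$\norm\Delta_1\leq4\abs T\norm\Delta_\infty$, hence
$\Gamma_s\norm\Delta_1/s<\norm\Delta_\infty$. The maximum in \eqref{e:gauge} must
then equal $r+r_0=3r_0$. \qed

\section{Proofs for the Lasso}
\label{app:bias}

\subsection{Proof of Theorem \ref{t:bias}}
\label{app:tbias}

We prove a stronger statement. Let $z\in\R^p$ be such that
$b=r-r_0-\norm{\Psi z}_\infty>0$. Let $\chi=1$ if $\Phi z=0$, and $\chi=2$
otherwise. We claim that if:
\begin{equation}\label{e:cond}
\chi\,r\norm z_1<sb^2-\Omega ,
\end{equation}
then $z$ is a convex combination of the vectors $S-\E\widehat S$, for
$S\in\mathcal S$.

Write $\Delta=S-\widehat S$, $\zeta=\epsilon/\sqrt n$ and
$u=(E-\Phi\widehat S)/\sqrt n=V\Delta+\zeta$. The optimality conditions read:
\begin{equation}\label{e:kkt}
\norm{V^\top u}_\infty\leq r,\qquad\ip u{V\widehat S}=r\norm{\widehat S}_1 .
\end{equation}
All expectations below are finite, because
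$\norm u_2^2+2r\norm{\widehat S}_1\leq\norm\zeta_2^2+2r\norm S_1$.

\subsubsection*{Step 1: Random signals and a fixed point}
Let $\pi\in\R^p$ with $\norm\pi_1\leq1$. Draw $I_1,\ldots,I_s$ independently of
each other and of the noise. Each $I_l$ equals $e_i$ with probability
$\max(\pi_i,0)$, equals $-e_i$ with probability $\max(-\pi_i,0)$, and equals $0$
with the remaining probability. Thus $\E I_l=\pi$. Use the signal:
\[
S=B(I_1+\cdots+I_s)\in\mathcal S ,
\]
and let $F(\pi)=\E\Delta$, where the expectation is now over signal and noise.
The map $F$ is continuous, since it is a combination of finitely many fixed
vectors with continuous weights. It is enough to find $\pi$ with $F(\pi)=z$.

By Brouwer's theorem, the map:
\[
\pi\mapsto\frac{\pi+z-F(\pi)}{\max(1,\norm{\pi+z-F(\pi)}_1)}
\]
has a fixed point $\pi$ in the unit $\ell_1$-ball. Write $F=F(\pi)$. Either
$F=z$, or:
\begin{equation}\label{e:boundary}
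\norm\pi_1=1\quad\text{and}\quad F=z-h\pi\quad\text{for some }h>0 .
\end{equation}
We assume \eqref{e:boundary} and derive a contradiction.

\subsubsection*{Step 2: Upper bound on the variance}
Let $\tau=\sgn(\pi)$, $\bar u=\E u$ and $\delta=r-\E\ip u{VI_1}$. By
\eqref{e:kkt}, we have $\delta\geq0$ and $\norm{V^\top\bar u}_\infty\leq r$.
Since $\norm\pi_1=1$, we have $\ip\tau S=Bs$ almost surely. Hence:
\[
r\ip\tau\Delta\geq rBs-r\norm{\widehat S}_1=rBs-\ip u{VS}+\ip u{V\Delta}.
\]
The draws $I_l$ play symmetric roles, so taking expectations gives:
\[
r\ip\tau F\geq Bs\delta+\E\ip u{V\Delta}.
\]
The left-hand side is at most $r\norm z_1-rh$. For the right-hand side, put
$\mathcal V=\E\norm{V\Delta-VF}_2^2$. Then:
\[
\E\ip u{V\Delta}=\ip{\bar u}{VF}+\mathcal V+\E\ip{\zeta-\E\zeta}{V\Delta}.
\]
The last term is at least $-\Omega$, because the signal and the noise are
independent. The first term is:
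\[
\ip{\bar u}{Vz}-h\ip{\bar u}{V\pi}\geq-(\chi-1)r\norm z_1-rh .
\]
The terms $rh$ cancel, and we are left with:
\begin{equation}\label{e:varup}
Bs\delta+\mathcal V\leq\chi\,r\norm z_1+\Omega .
\end{equation}

\subsubsection*{Step 3: Lower bound on the variance}
The vectors $\E[V\Delta\mid I_l]-VF$ are the first-order terms of the Hoeffding
decomposition of $V\Delta$. They are projections onto mutually orthogonal
subspaces. Bessel's inequality, followed by the Cauchy--Schwarz inequality and
$\norm{VI_1}_2\leq1$, gives:
\[
\mathcal V\geq s\,\E\norm{\E[V\Delta\mid I_1]-VF}_2^2
\geq s\big(\E\ip{V\Delta-VF}{VI_1}\big)^2 .
\]
Since $\zeta$ is independent of $I_1$:
\[
\E\ip{V\Delta-VF}{VI_1}=\E\ip{u-\bar u}{VI_1}=r-\delta-\ip{\bar u}{V\pi}.
\]
By \eqref{e:boundary}, $\bar u=\E\zeta+Vz-hV\pi$. Therefore:
\[
\ip{\bar u}{V\pi}\leq r_0+\norm{\Psi z}_\infty-h\norm{V\pi}_2^2\leq r-b .
\]
Using $2b\leq2r\leq B$, we obtain:
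\[
\mathcal V\geq s\max(b-\delta,0)^2\geq s(b^2-2b\delta)\geq sb^2-Bs\delta .
\]
With \eqref{e:varup}, this contradicts \eqref{e:cond}. The claim is proved.

\subsubsection*{Step 4: Choice of $z$}
By convexity, \eqref{e:cond} implies
$\max_{S\in\mathcal S}\norm{\E\widehat S-S}_\infty\geq\norm z_\infty$. Each bound
of the theorem is trivial unless it is positive.

For the first bound, take $z=\lambda z^\star$, where $z^\star$ attains $\omega$
and $0<\lambda<(s(r-r_0)^2-\Omega)/r$. Then $\chi=1$, $b=r-r_0$, and
\eqref{e:cond} holds.

For the second bound, take $z=\lambda z^\star$, where $z^\star$ attains
$\Gamma_s$ and $0<\lambda<(s(r-r_0)^2-4\Omega)/(8rs)$. Then
$b\geq r-r_0-\lambda\geq(r-r_0)/2$, and
$2r\norm z_1\leq2r\lambda s<sb^2-\Omega$.

In both cases, let $\lambda$ increase to its upper limit. \qed

\subsection{Proof of Corollary \ref{c:gauss}}
\label{app:gauss}

We use a result of Tibshirani and Taylor \cite[Section 3]{TT}. For any matrix
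$\Phi$, the fit $E\mapsto\Phi\widehat S$ is $1$-Lipschitz. For almost every $E$,
its Jacobian $J$ is the orthogonal projection onto the span of the columns
selected by any solution $\widehat S$.

Let $\Sigma$ be the covariance of $\epsilon$. Gaussian integration by parts
gives:
\[
\E\ip\epsilon{\Phi\widehat S}=\E\,\mathrm{trace}(\Sigma J)
\leq\sigma^2\,\E\norm{\widehat S}_0 .
\]
Suppose that the second alternative fails for all $s$-sparse $S$. Then
Theorem \ref{t:bias} applies with $r_0=0$ and
$\Omega=A^2\sigma^2s\ln p/(2n)=sr^2/2$. The largest bias is at least
$\omega sr/2\geq sr/(6\sqrt n)$. \qed

\section{Proofs for particular designs}
\label{app:reach}

\subsection{Proof of Theorem \ref{t:bch}}
\label{app:bch}

Step 1 recalls classical properties of dual BCH codes \cite{MS}. Steps 2 and 3
give a restricted isometry property for independent columns with finitely many
moments. Sharper results of that kind, also based on decoupling and halving, are
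due to Gu\'edon, Litvak, Pajor and Tomczak-Jaegermann \cite{GLPT}. We include a
short argument that is sufficient here.

\subsubsection*{Step 1: Coherence and moments}
With probability at least $1-p^2n^{-d}$, the $p$ coefficient vectors
$(c_{i,l})_l$ are distinct. The Weil--Carlitz--Uchiyama bound states that
$\abs{\sum_x(-1)^{\Tr f(x)}}\leq(\deg f-1)\sqrt n$ for every polynomial $f$ of odd
degree over $\mathbb F_n$. On this event:
\begin{equation}\label{e:coh}
\Psi_{ii}=1,\qquad\abs{\Psi_{ij}}\leq2d/\sqrt n\quad(i\neq j).
\end{equation}

For $X\subset\mathbb F_n$, the mean of $\prod_{x\in X}\Phi_{x,i}$ is zero unless
$\sum_{x\in X}x^k=0$ for all odd $k<2d$. In that case, squaring shows that the
sums vanish for all $1\leq k\leq2d$. If $\abs X\leq2d$, a Vandermonde determinant
then forces $X\subset\{0\}$, and so $X=\emptyset$ when $\abs X$ is even. Hence the
moment of order $2d$ of $\ip w{v_i}$ is the same as for independent signs, and is
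at most $d^d\norm w_2^{2d}n^{-d}$. With $\lambda=n^{\eta/8}$ and $n$ large,
Markov's inequality gives:
\begin{equation}\label{e:tail}
\P\big(\abs{\ip w{v_i}}>\lambda\norm w_2/\sqrt n\big)
\leq d^dn^{-11a}\leq p^{-10}.
\end{equation}

\subsubsection*{Step 2: Few exceptional columns}
Let $k_0=\lfloor n^{1-\eta/2}\rfloor$. For each set $I$ of size
$1\leq k\leq k_0$, fix a $1/n$-net of the unit sphere of $\R^I$ with at most
$(3n)^k$ points. There are at most $p^{3k}$ pairs $(I,y)$ with $\abs I=k$ and $y$
in the net.

Call $j\notin I$ exceptional for $(I,y)$ if
$\abs{\ip{Vy}{v_j}}>\lambda\norm{Vy}_2/\sqrt n$. Conditionally on the columns in
$I$, these events are independent. By \eqref{e:tail}, more than $k/2$ of them
occur with probability at most $p^{-9k/2}$. Thus, with probability at least
$1-2p^{-3/2}$, every pair $(I,y)$ has at most $\abs I/2$ exceptional indices. For
$n$ large, this event and \eqref{e:coh} hold together with probability at least
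$1-1/p$. We now assume both.

\subsubsection*{Step 3: Restricted isometry}
Let $\Lambda$ be the maximum of $\norm{Vy}_2$ over $k_0$-sparse unit vectors $y$.
Let $\beta_k$ be the largest operator norm of a block $\Psi_{J,I}$, with $I,J$
disjoint, $\abs I\leq k$ and $\abs J\leq k_0$. In particular $\beta_0=0$.

Let $k\leq k_0$, take such a block, and let $y$ be in the net of $I$. Split $J$
into exceptional indices $J'$ and the others. Since $\Psi_{J',I}$ is the transpose
of $\Psi_{I,J'}$:
\[
\norm{\Psi_{J,I}\,y}_2\leq\lambda\Lambda\sqrt{k_0/n}+\beta_{\lfloor k/2\rfloor}.
\]
Passing from the net to the sphere gives:
\[
\beta_k\leq(1-1/n)^{-1}\big(n^{-\eta/8}\Lambda+\beta_{\lfloor k/2\rfloor}\big).
\]
After at most $\log_2n$ iterations, we get
$\beta_{k_0}\leq2n^{-\eta/8}\Lambda\log_2n\leq\Lambda/5$ for $n$ large.

Now let $y$ be a $k_0$-sparse unit vector, and let $I$ be a uniformly random
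subset of its support. Then:
\[
\big|\norm{Vy}_2^2-1\big|=4\,\big|\E_I\ip{Vy_I}{Vy_{I^c}}\big|\leq2\beta_{k_0}.
\]
Hence $\Lambda\leq1+\beta_{k_0}$, and so $\beta_{k_0}\leq1/4$. We conclude that
$1/2\leq\norm{Vy}_2^2\leq3/2$ for all such $y$.

\subsubsection*{Step 4: Error of the Lasso}
Sort the entries of $\gamma\in\R^p$ by decreasing magnitude, and cut them into
blocks $T_0,T_1,\ldots$ of size $k_0$. Since
$\sum_{l\geq1}\norm{\gamma_{T_l}}_2\leq\norm\gamma_1/\sqrt{k_0}$, Step 3 gives,
for $\abs T\leq s$:
\[
\norm{\gamma_T}_1\leq\sqrt s\,\norm{\gamma_{T_0}}_2
\leq\sqrt{2s}\,\norm{V\gamma}_2+\sqrt{3s/k_0}\,\norm\gamma_1 .
\]
For $n$ large, this is \eqref{e:udp} with $n\rho^2=2$ and $\kappa=1/8$. Then
\eqref{e:l1} gives $\norm\Delta_1\leq16rs$. By \eqref{e:coh}:
\[
\norm\Delta_\infty\leq\norm{\Psi\Delta}_\infty+\frac{2d}{\sqrt n}\norm\Delta_1
\leq\frac32r+\frac{32\,d\,s}{\sqrt n}\,r .
\]
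This proves the theorem. \qed

\subsection{Proof of Proposition \ref{p:iid}}
\label{app:iid}

For $C$ large, all columns satisfy $\norm{v_i}_2^2\leq2$ with probability at
least $1-1/(2p)$. For $i\geq2$, write $v_i=g_iv_1+w_i$ with $w_i\perp v_1$.

\smallskip\noindent
$\bullet$ Condition on $v_1$, with $\norm{v_1}_2^2\leq2$. The $g_i$ are
independent. The standard lower bounds on binomial and Gaussian tails give a
universal $c_0>0$ such that:
\[
\P(\abs{g_i}\geq x/\sqrt n)\geq c_0e^{-x^2/c_0}
\qquad\text{for }0\leq x\leq c_0\sqrt n .
\]
Take $x^2=(c_0/2)\ln(p/s)$. For $C$ large, this value is admissible and the
probability is at least $2s/(p-1)$. By Chernoff's bound, with probability at
least $1-e^{-s/4}$ there is a set $T$ of $s-1$ such indices. We choose it as a
function of $(g_i)$, and set:
\[
Z=\sum_{i\in T}\sgn(g_i)(g_ie_1-e_i).
\]
Then $Z$ is $s$-sparse, $Z_1\geq(s-1)x/\sqrt n$ and
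$VZ=-\sum_{i\in T}\sgn(g_i)w_i$.

\smallskip\noindent
$\bullet$ Condition on $v_1$ and on all the $g_i$. The $w_i$ are independent and
centered, and:
\[
\E\,e^{\ip y{w_i}}\leq e^{\norm y_2^2/n}\qquad\text{for all }y\in\R^n .
\]
This is immediate in the Gaussian case. In the Rademacher case, we may assume that
$v_1$ has positive entries. The signs of $v_i$ are then uniform given their sum,
hence negatively associated \cite{JP}. Hoeffding's lemma gives the bound
$e^{\norm y_2^2/(2n)}$ when the entries of $y$ share one sign. The general case
follows from the Cauchy--Schwarz inequality, applied to the positive and negative
parts of $y$.

\smallskip\noindent
$\bullet$ Fix $k\geq2$ and condition also on $v_k$, with $\norm{v_k}_2^2\leq2$.
Then:
\[
\P\Big(\Big|\sum_{i\in T\setminus\{k\}}\sgn(g_i)\ip{v_k}{w_i}\Big|>1\Big)
\leq2e^{-n/(8s)}.
\]
Moreover $\abs{\ip{v_k}{w_k}}\leq2$ and $\ip{v_1}{VZ}=0$. For $C$ large, a union
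bound gives $\norm{\Psi Z}_\infty\leq3$, outside a further event of probability at
most $1/(2p)$. We conclude by Step 2 of Appendix \ref{app:tall}, which does not
use the normalization of the columns. \qed

\end{document}
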